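# Sharp Identification in Auctions with Unknown Information: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a distribution of bids, which distributions of valuations could have produced it when the bidders' information is unknown and varies across auctions? The main result of Syrgkanis, Tamer and Ziani (2017) answers this question with a linear program. We give a three-paragraph proof from the definition of Bayes-Nash equilibrium. Each inequality of the program is the mean of one random variable, the loss from replacing one action by another. Its unconditional mean gives necessity and its conditional mean gives sufficiency. The proof streamlines the classical revelation argument, and it invokes neither the Bergemann–Morris theorem nor convexity of an equilibrium set. In an appendix, a similar deviation gives a short proof of the same paper's bound on the mean common value, without smoothness assumptions, and corrects its Lipschitz variant.

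## 1 Introduction

The literature on informational robustness asks what can happen in a game when the analyst does not know what the players know (Bergemann and Morris, 2016; Bergemann, Brooks and Morris, 2017). Syrgkanis, Tamer and Ziani (2017), henceforth STZ, study the corresponding identification problem. An econometrician sees bids from many auctions. Each auction is in Bayes-Nash equilibrium (BNE), but the signals and the selected equilibrium may differ between auctions. The main result of STZ, their Result 3, states that a distribution of fundamentals is compatible with the bids exactly when a certain linear program is feasible.

Their proof has three stages:

1. Theorem 1 of Bergemann and Morris (2016) identifies the equilibrium outcomes of each auction with Bayes-correlated equilibria (BCE).
2. A lemma on models with convex predictions removes the mixture over auctions.
3. A BCE is factored into the bid distribution and a conditional distribution.

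The work is in the first stage. There the outcome is expanded as a sum, over unobserved signals, of products of mixed strategies, and the best-response inequalities at these signals are weighted and added.

In this paper we go from the equilibrium model straight to the program. The key is the instruction *"when your minimal signal is $\tau$ and you are about to play $\alpha$, play $\beta$ instead."* It mentions neither the unknown signals nor the selected equilibrium, so a bidder can follow it in every auction. Its average cost in the population is one row of the program. Hence the unknown signals and mixed strategies never enter a calculation, and heterogeneity across auctions needs no lemma.

The closest work is that of Aumann (1987) and Bergemann and Morris (2016), and the ingredients are classical. Deviations that are functions of one's own action appear in Aumann (1987). The cost of a single replacement is the internal regret of Foster and Vohra (1997) and Hart and Mas-Colell (2000). Our sufficiency step is the usual revelation construction (Myerson, 1982; Bergemann and Morris, 2016). Short arguments of this kind are given by Stein, Ozdaglar and Parrilo (2013, Proposition 4.1) for complete information and by Zhang (2026, Lemma 1) for coarse equilibria. We claim no new principle. The simplification comes from applying the deviation directly to the population that the econometrician samples, and it is modest because the earlier proof was already elementary.

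Another related paper is Magnolfi and Roncoroni (2023), who reach the sharp set for discrete games through BCE. Identification with convex predictions is developed in general by Beresteanu, Molchanov and Molinari (2011).

Section 2 gives the model, the theorem and its proof, followed by the consequences for moments and counterfactuals. Sections 3 and 4 recover the programs for common and private values. The Appendix treats the bound on the mean common value. We do not revisit STZ's results on sampling error.

## 2 Equilibrium Play under Unknown Information

There are $n$ players. Player $i$ chooses $a_i\in A_i$ and receives $u_i(a;\theta)$, where $a\in A=\prod_i A_i$ and $\theta\in\Theta$ is the state. She observes at least a minimal signal $t_i\in T_i$. With $T=\prod_i T_i$, the pair $(\theta,t)$ has law $\pi$, which belongs to a given, arbitrary set $\Pi\subseteq\Delta(\Theta\times T)$. As in STZ, the sets $\Theta$, $T$ and $A$ are finite; see also Remark 2.

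An *augmenting structure* consists of measurable spaces $T_i'$ and a joint law of $(\theta,t,t')$ whose $(\theta,t)$-marginal is $\pi$. Player $i$ observes $(t_i,t_i')$. A strategy is a measurable map $\sigma_i:T_i\times T_i'\to\Delta(A_i)$, and players randomize independently given $(\theta,t,t')$.

**Definition 1 (Bayes-Nash Equilibrium).** A strategy profile is a BNE if, for every $i$ and almost every $(t_i,t_i')$, the distribution $\sigma_i(t_i,t_i')$ is supported on the maximizers of
$$\beta\mapsto \mathbb E[u_i(\beta,a_{-i};\theta)\mid t_i,t_i'].$$

### 2.1 The Identification Question

A *market* is an augmenting structure together with one of its BNE. A *population* with prior $\pi$ is a family of such markets indexed by an arbitrary probability space, with the law of $(\theta,t,a)$ measurable in the index. Its *outcome* is the triple $(\theta,t,a)$ obtained by drawing a market and letting it play. The econometrician sees only $a$.

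**Definition 2 (Sharp Identified Set).** For $\phi\in\Delta(A)$, the set $\Pi_I(\phi)$ consists of all $\pi\in\Pi$ such that $a\sim\phi$ in some population with prior $\pi$.

The program $LP(\phi,\pi)$ has unknowns $x(\cdot,\cdot\mid a)\in\Delta(\Theta\times T)$, one for each $a\in A$. Its constraints are
$$
\sum_{\theta}\ \sum_{t:\,t_i=\tau}\ \sum_{a:\,a_i=\alpha}\phi(a)\,x(\theta,t\mid a)\,\big(u_i(a;\theta)-u_i(\beta,a_{-i};\theta)\big)\ge 0 \tag{1}
$$
for all $i$, $\tau\in T_i$ and $\alpha,\beta\in A_i$, and
$$
\sum_a\phi(a)\,x(\theta,t\mid a)=\pi(\theta,t) \tag{2}
$$
for all $(\theta,t)$. We write $\phi x$ for the law $\phi(a)\,x(\theta,t\mid a)$ on $\Theta\times T\times A$.

**Theorem 1 (STZ, Result 3).** *For every $\phi\in\Delta(A)$,*
$$\Pi_I(\phi)=\{\pi\in\Pi:\ LP(\phi,\pi)\text{ is feasible}\}.$$
*More precisely, the outcome laws of populations with prior $\pi$ and action distribution $\phi$ are exactly the laws $\phi x$ with $x$ feasible. Each of them arises in a single market with pure strategies.*

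*Proof.* When $(\theta,t,a)\sim\phi x$, constraint (2) says that $(\theta,t)\sim\pi$. Constraint (1) says that $\mathbb E[D]\ge0$, where
$$
D=\mathbf 1\{t_i=\tau,\ a_i=\alpha\}\,\big(u_i(a;\theta)-u_i(\beta,a_{-i};\theta)\big).
$$

*Necessity.* Let $(\theta,t,a)$ be the outcome of a population with prior $\pi$ and $a\sim\phi$. Let $x$ be the conditional law of $(\theta,t)$ given $a$, chosen arbitrarily where $\phi(a)=0$. The outcome has law $\phi x$, and (2) holds. In any market, player $i$ can draw her action as in equilibrium and then replace $\alpha$ by $\beta$ if $t_i=\tau$. Her realized loss from this strategy is $D$. No strategy gains against a BNE conditionally on her signals, so none gains on average, whichever market is drawn. Thus $\mathbb E[D]\ge0$.

*Sufficiency.* Let $x$ be feasible. Draw $(\theta,t,a)\sim\phi x$ and give player $i$ the extra signal $t_i'=a_i$. By (2), this is an augmenting structure. Suppose the other players play their extra signals, and let $i$ observe a pair $(\tau,\alpha)$ of positive probability. Her conditional expected loss from playing $\beta$ in place of $\alpha$ is $\mathbb E[D]/\Pr[t_i=\tau,a_i=\alpha]$, which is nonnegative by (1). So playing one's extra signal is a BNE, and its outcome has law $\phi x$. ∎

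**Remark 1 (Heterogeneous Priors).** The derivation of (1) does not use that different markets have the same prior. The theorem therefore remains true if each market has its own prior and $\pi$ denotes their population average.

**Remark 2 (Unrestricted Signals).** Let $\Theta$ and the $T_i$ be arbitrary measurable spaces, with bounded measurable utilities. Read (2) as an equality of measures, and in $D$ replace $\{t_i=\tau\}$ by $\{t_i\in E\}$, for every measurable $E\subseteq T_i$. Necessity is unchanged. For sufficiency, let $E$ be the set of $\tau$ at which the conditional loss from $\beta$, given $(\tau,\alpha)$, is negative. Then $\mathbb E[D]\ge0$ forces $\Pr[t_i\in E,\,a_i=\alpha]=0$.

### 2.2 Moments and Counterfactuals

Because Theorem 1 describes joint laws, it also gives the moment and counterfactual bounds of STZ (their Corollary 4 and Theorem 5). Let $\tilde u$ be the utilities of an alternative auction, in which the augmenting structure is again unrestricted.

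**Corollary 2.** *Let $f:\Theta\times T\to\mathbb R$ and $F:\Theta\times T\times A\to\mathbb R$.*

*(i) The sharp set for $\mathbb E[f]$ consists of the numbers $\sum f\pi$, where $\pi\in\Pi$ and some $x$ satisfies (1) and (2).*

*(ii) The sharp set for $\mathbb E[F]$ in the alternative auction consists of the numbers $\sum F\tilde\psi$. Here $\tilde\psi\in\Delta(\Theta\times T\times A)$ has a marginal $\pi$ as in (i) and satisfies (1) with $(\tilde\psi,\tilde u)$ in place of $(\phi x,u)$.*

*If $\Pi$ is a polytope, for instance the whole simplex, then each set is either empty or a closed interval whose endpoints are the values of two linear programs.*

*Proof.* Part (i) is the image of the set in Theorem 1. For (ii), apply Theorem 1 also to $\tilde u$ and let the action distribution vary. If $\Pi$ is a polytope, the constraints are jointly linear in $(\pi,x,\tilde\psi)$, so each set is the image of a polytope under a linear functional. ∎

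## 3 Common Value Auctions

Let the state be a common value $v$ in a finite set $V$, and let bids lie in a finite set $B$. The minimal signals are uninformative. Write $S\subseteq B^n$ for the support of $\phi$.

**Corollary 3 (STZ, Theorem 6).** *A distribution $\pi\in\Delta(V)$ is compatible with $\phi$ if and only if there are $x(\cdot\mid b)\in\Delta(V)$, $b\in S$, such that $\pi=\sum_{b\in S}\phi(b)\,x(\cdot\mid b)$ and, for all $i$ and $\alpha,\beta\in B$,*
$$
\sum_{v\in V}\ \sum_{b\in S:\,b_i=\alpha}\phi(b)\,x(v\mid b)\,\big(u_i(b;v)-u_i(\beta,b_{-i};v)\big)\ge0 .
$$

*Proof.* Apply Theorem 1 with $T$ a singleton. Profiles outside $S$ contribute nothing to (1) or (2). ∎

## 4 Private Value Auctions

Now let the state be a vector $v\in V^n$, with arbitrary correlation. Bidder $i$ has utility $u_i(b;v_i)$ and minimal signal $t_i=v_i$.

**Corollary 4 (STZ, Theorem 8).** *A distribution $\pi\in\Delta(V^n)$ is compatible with $\phi$ if and only if there are $x(\cdot\mid b)\in\Delta(V^n)$, $b\in S$, such that $\pi=\sum_{b\in S}\phi(b)\,x(\cdot\mid b)$ and, for all $i$, $\tau\in V$ and $\alpha,\beta\in B$,*
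$$
\sum_{v:\,v_i=\tau}\ \sum_{b\in S:\,b_i=\alpha}\phi(b)\,x(v\mid b)\,\big(u_i(b;\tau)-u_i(\beta,b_{-i};\tau)\big)\ge0 .
$$

*Proof.* Apply Theorem 1 to a prior supported on $\{t=v\}$. By (2) and nonnegativity, $x(v,t\mid b)=0$ whenever $b\in S$ and $t\neq v$. The variable $t$ can therefore be dropped. ∎

## 5 Conclusion

Each inequality in the program of STZ is the average cost of a deviation that is available under every information structure. This makes the inequalities necessary in any mixture of markets. When a player's extra signal is her action, the same inequalities are the equilibrium conditions, and this makes them sufficient.

## References

R. J. Aumann. Correlated equilibrium as an expression of Bayesian rationality. *Econometrica*, 55(1):1–18, 1987.

A. Beresteanu, I. Molchanov, and F. Molinari. Sharp identification regions in models with convex moment predictions. *Econometrica*, 79(6):1785–1821, 2011.

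D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 11(2):487–522, 2016.

D. Bergemann, B. Brooks, and S. Morris. First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica*, 85(1):107–143, 2017.

D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21:40–55, 1997.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

L. Magnolfi and C. Roncoroni. Estimation of discrete games with weak assumptions on information. *Review of Economic Studies*, 90(4), 2023.

R. B. Myerson. Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics*, 10(1):67–81, 1982.

N. D. Stein, A. Ozdaglar, and P. A. Parrilo. Exchangeable equilibria, Part I: Symmetric bimatrix games. arXiv:1307.3586, 2013.

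V. Syrgkanis, E. Tamer, and J. Ziani. Inference on auctions with weak assumptions on information. arXiv:1710.03830, 2017.

L. Zhang. Coarse revenue guarantee in first price auction and beyond. arXiv:2610.24901, 2026.

## Appendix A. Bounding the Mean Common Value by Revenue

In their Appendix A.1, STZ bound the mean common value in terms of revenue. They start from the main theorem of Bergemann, Brooks and Morris (2017), pass to quantile functions, solve an infinite-dimensional linear program, and apply a Taylor estimate. The proof below replaces all of these steps by one deviation and one integral. The deviation, and the idea of summing it over bidders, are due to Bergemann, Brooks and Morris, but their theorem is not used.

Consider a first-price auction with $n\ge2$ bidders, a common value $v\ge0$, and nonnegative real bids. The item always goes to a highest bidder. Bidder $i$ wins with probability $q_i(b)$ and has utility $(v-b_i)q_i(b)$. The law of $(v,b)$ is a BCE if no bidder gains in expectation by replacing her bid with a measurable function of it. As in the proof of Theorem 1, the outcome of any population has this property. Put
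$$W=\max_i b_i,\qquad R=\mathbb E[W],\qquad \mu=\mathbb E[v],\qquad \kappa=\tfrac{n-1}{n}.$$

**Theorem 5.** *In every BCE the following hold.*

*(i) If $v\in[0,H]$, then $\mu\le\sqrt{\frac{2n}{n-1}HR}$.*

*(ii) If the quantile function of $v$ is $L$-Lipschitz, then $\mu\le\sqrt{R^2+\frac{2n}{n-1}LR}$.*

*Proof.* In both cases $v$ is bounded. Each bidder can secure a nonnegative payoff by bidding zero, so $R\le\mu<\infty$.

Fix $r>0$ that is not an atom of $W$, and let bidder $i$ replace $b_i$ by $\max(b_i,r)$. If $W>r$, her payoff is unchanged: either her bid is the same, or she loses both before and after. If $W<r$, she now wins at price $r$. Hence
$$\mathbb E\big[(v-r)\mathbf 1\{W<r\}\big]\le\mathbb E\big[(v-W)\,q_i(b)\,\mathbf 1\{W<r\}\big].$$
Summing over $i$ gives
$$
n\,\mathbb E\big[(v-r)\mathbf 1\{W<r\}\big]\le\mathbb E\big[(v-W)\mathbf 1\{W<r\}\big]. \tag{3}
$$

(i) Since $W\ge0$, inequality (3) gives $\mathbb E[v\mathbf 1\{W<r\}]\le r/\kappa$. Therefore $\mu\le r/\kappa+H\Pr[W>r]$. This holds for all but countably many $r>0$, so
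$$
HR=H\int_0^\infty\Pr[W>r]\,dr\ \ge\ \int_0^{\kappa\mu}\Big(\mu-\frac r\kappa\Big)\,dr=\frac{\kappa\mu^2}{2}.
$$

(ii) Here $v\in[v_0,v_0+L]$ for some $v_0\ge0$. Let $w$ be the essential infimum of $W$. For a non-atom $r>w$, subtract $\mathbb E[(v-r)\mathbf 1\{W<r\}]$ from both sides of (3) and divide by $\Pr[W<r]>0$. This gives $(n-1)(v_0-r)\le r-w$. Letting $r\downarrow w$ shows that $W\ge v_0$ almost surely.

Inequality (3) is unchanged when $v_0$ is subtracted from $v$, $W$ and $r$. The calculation in (i) therefore gives $(\mu-v_0)^2\le(2L/\kappa)(R-v_0)$. By Cauchy–Schwarz and $v_0\le R$,
$$
\mu\le\sqrt{v_0}\,\sqrt{v_0}+\sqrt{R-v_0}\,\sqrt{2L/\kappa}\le\sqrt{R\,(v_0+2L/\kappa)}\le\sqrt{R\,(R+2L/\kappa)}.\qquad∎
$$

Part (i) is the first bound of STZ, without their assumption of a continuously differentiable quantile function. Their second bound has $\frac{2}{n-1}R^2$ where (ii) has $R^2$. It follows from (ii) when $n\le3$, and the next example shows that it fails when $n\ge4$.

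**Example.** Let $v$ be uniform on $[1-L/2,\,1+L/2]$ with $0<L<2$, and let uninformed bidders all bid $1$. This is an equilibrium: each bidder earns zero, a lower bid loses, and a higher bid has negative expected payoff. Thus $\mu=R=1$. For $n\ge4$, the second bound of STZ tends to $\sqrt{2/(n-1)}<1$ as $L\to0$. The discrepancy comes from the last display of their proof, where $\int_0^1(y^{\kappa-1}-1)\,dy$ is evaluated as $1/\kappa$ rather than $(1-\kappa)/\kappa$.
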